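\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Stationary probabilities in DPS systems]
{A corrected ratio limit theorem, with a short proof,\\ for the stationary
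probabilities in Markovian\\ Discriminatory Processor Sharing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit Abramov's theorem on the limiting ratios of neighboring
stationary probabilities in a stable Markovian discriminatory processor
sharing (DPS) system. The theorem is false as stated: with two or more
classes, its formula gives the wrong vector of limits whenever its
hypotheses hold. We give a short proof of a corrected theorem. For
arbitrary positive weights and load less than one, the ratios converge in
every direction with positive components. The limits are identified, though
not in closed form, by a maximization over the initial values for which a
quadratic differential system does not blow up. The proof uses a branching
process, superadditivity and a counting identity.
\end{abstract}
\maketitle

\section{Introduction}

In the discriminatory processor sharing (DPS) model, which goes back to
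Kleinrock \cite{Kleinrock}, one server is divided among flows of $I$
classes according to positive weights $g_1,\ldots,g_I$. When $n_l$ flows of
class $l$ are present, $l=1,\ldots,I$, each flow of class $i$ receives the
fraction
$$
\frac{g_i}{g_1n_1+\ldots+g_In_I}
$$
of the capacity. Fayolle, Mitrani and Iasnogorodski \cite{FMI} analyzed the
conditional mean response times. The generating function of the stationary
queue lengths and the heavy-traffic regime were treated by Rege and
Sengupta \cite{RS} for exponential service, and by Verloop, Ayesta and
N\'u\~nez-Queija \cite{VAN} for phase-type service. Bonald and Prouti\`ere
characterized the insensitive processor sharing networks by a balance
property \cite{BP1} and gave stochastic bounds that apply to DPS
\cite{BP2}. See \cite{AAA} for a survey, and \cite{JL} for large deviations
under the related proportional fair allocation.

The work closest to ours is that of Abramov \cite{Abramov}, which states two
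theorems on the stationary probabilities $P_\bn$ of the Markovian system.
The first says that they have a product geometric form only for equal
weights. It is correct, and we include a condensed version of its proof.
The second, \cite[Theorem 2.3]{Abramov}, occupies most of that paper. For
strictly increasing weights and under a technical condition, it asserts
that $P_{\bn+\one_i}/P_\bn$ converges as $\bn$ grows along a ray, and it
gives a formula for the limit.

No proof of the second theorem as stated is possible, because its formula
is wrong (Proposition \ref{prop-false}). We know of no earlier correction.
We prove instead that the limits do exist, without the ordering of the
weights or the technical condition, and we determine their true values
(Theorem \ref{thm-ratio}). These values are given by a variational problem
and not by a closed formula.

The proof needs no asymptotic expansions and no comparison systems. A change
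of time turns the queue into a branching process, an idea developed for
processor sharing by Grishechkin \cite{Gr}. Superadditivity then yields the
exponential decay rate, in the manner of Lanford's approach to large
deviations \cite{Lanford}. Finally, a counting identity turns the decay rate
into a ratio limit. This last device is borrowed from the strong ratio limit
theorem for random walks of Chung and Erd\H{o}s \cite{CE}; see Kemeny
\cite{Kemeny} and especially Neveu \cite{Neveu}. Beyond textbook facts on
Markov chains, differential equations and concave functions, we use only
Hoeffding's inequality. No result of \cite{Abramov} is used.

Throughout, an empty product equals one, and $C$ denotes a finite constant
that may change from line to line.

Section \ref{notation} fixes the model and states the results, which are
proved in Section \ref{Proofs}. Section \ref{Num} gives a numerical
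counterexample to \cite[Theorem 2.3]{Abramov} that is independent of our
theorem. Section \ref{Conclusion} contains final remarks and an open
problem.

\section{Description of the system, notation and main results}\label{notation}

Flows of class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and
have exponential service requirements with parameter $\mu_i>0$, all
independently. Put $\rho_i=\lambda_i/\mu_i$. We always assume that
$\rho=\rho_1+\ldots+\rho_I<1$.

We keep the notation of \cite{Abramov}. Thus $\bg=(g_1,\ldots,g_I)$,
$\one_i$ is the $i$th unit vector, $\langle\cdot,\cdot\rangle$ is the scalar
product, and $|\bn|=n_1+\ldots+n_I$. The letters $\bm,\bn,\br$ stand for
vectors of nonnegative integers, and $\bn>\zero$ means $\bn\ne\zero$. We also
write $\bz^\bn=\prod_i z_i^{n_i}$.

The queue-length process $\mathbf{Q}(t)$ jumps from $\bn$ to $\bn+\one_i$ at
rate $\lambda_i$, and to $\bn-\one_i$ at rate
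$\mu_ig_in_i/\langle\bn,\bg\rangle$. It is positive recurrent, with
stationary probabilities $P_\bn$.

A \emph{direction} is a vector $\bG=(\gamma_1,\ldots,\gamma_I)$ with all
$\gamma_i>0$ and $\sum_i\gamma_i=1$. We say that $\bn\to\infty$ \emph{in
direction} $\bG$ if $|\bn|\to\infty$ and $\bn/|\bn|\to\bG$. The sequence
$\lfloor N\bG\rfloor=(\lfloor N\gamma_1\rfloor,\ldots,\lfloor
N\gamma_I\rfloor)$ considered in \cite{Abramov} is an example.

\begin{defn}
For a given $\bg$, the stationary probabilities have \emph{closed product
geometric form} if there is a function $F$ with $F(\zero)=1$, not depending
on the rates, such that $P_\bn=(1-\rho)F(\bn)\prod_i\rho_i^{n_i}$ for all
$\bn$ and all rates with $\rho<1$.
\end{defn}

\begin{thm}[Abramov]\label{thm-char}
Closed product geometric form holds if and only if $g_1=\ldots=g_I$.
\end{thm}

To state the asymptotic theorem, consider the differential system
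\begin{equation}\label{ode}
v_i'=g_i\Big[\mu_i(1-v_i)+v_i\sum_{j=1}^I\lambda_j(v_j-1)\Big],
\quad i=1,\ldots,I,\qquad \bv(0)=\bz.
\end{equation}
Let $\D$ be the set of $\bz\in(0,\infty)^I$ for which the solution exists
for all $t\ge0$.

\begin{thm}\label{thm-ratio}
Let $\rho<1$, let the weights be arbitrary positive numbers, and let $\bG$
be a direction. The function $\sum_i\gamma_i\ln z_i$ attains its maximum
over $\D$ at exactly one point $\bz(\bG)$. As $\bn\to\infty$ in direction
$\bG$,
$$
\frac{P_{\bn+\one_i}}{P_\bn}\to\frac1{z_i(\bG)},\qquad i=1,\ldots,I.
$$
\end{thm}

\begin{cor}\label{cor-log}
In the same setting, $|\bn|^{-1}\ln P_\bn\to-\sum_i\gamma_i\ln z_i(\bG)$.
\end{cor}

We now recall the formula of \cite{Abramov}. Put
$\phi_i=\gamma_ig_i/\langle\bG,\bg\rangle$ and
$$
\theta_i^{(1)}=\prod_{j>i}\Big(1+\frac{\phi_j}{\sum_{l<j}\phi_l}\Big)^{g_i/g_j-1},
\qquad
\theta_i^{(2)}=\prod_{j<i}\Big(1+\frac{\phi_j}{\sum_{l>j}\phi_l}\Big)^{g_i/g_j-1}.
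$$
For $k=1,2$, let $\Delta^{(k)}$ be the vector with components
$\Delta_i^{(k)}=\rho_i\theta_i^{(k)}/\phi_i$. For $\bx\in(0,\infty)^I$ set
$$
H(\bx)=\sum_{i=1}^I\big[\mu_i\phi_i(x_i-1)+\lambda_i(x_i^{-1}-1)\big].
$$
The hypotheses of \cite[Theorem 2.3]{Abramov} are
\begin{equation}\label{hyp}
g_1<\ldots<g_I\qquad\text{and}\qquad\Delta_i^{(2)}<1,\quad i=1,\ldots,I.
\end{equation}
Its conclusion is that $P_{\lfloor N\bG\rfloor+\one_i}/P_{\lfloor
N\bG\rfloor}\to\Delta_i$ for every $i$, where
\begin{equation}\label{claimed}
\Delta=\frac{\Delta^{(1)}-c\Delta^{(2)}}{1-c},\qquad
c=\frac{H(\Delta^{(1)})}{H(\Delta^{(2)})}.
\end{equation}

\begin{prop}\label{prop-false}
Let $I\ge2$ and assume \eqref{hyp}. Then $\Delta_i\ne1/z_i(\bG)$ for at
least one $i$.
\end{prop}

\section{Proofs of the main results}\label{Proofs}

\subsection{Preliminaries}

The balance equations of $\mathbf{Q}$ are
\begin{equation}\label{balance}
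\sum_{i=1}^I\left[\frac{\mu_ig_i(n_i+1)}{\langle\bn+\one_i,\bg\rangle}P_{\bn+\one_i}
+\lambda_iP_{\bn-\one_i}
-\Big(\lambda_i+\frac{\mu_ig_in_i}{\langle\bn,\bg\rangle}\Big)P_\bn\right]=0.
\end{equation}
Here $0/0=0$, and terms whose index has a negative component vanish.

We shall use Hoeffding's inequality \cite{Hoeffding} in this form: if $K$ is
binomial with parameters $k$ and $p$, then
$\mathsf{P}\{|K/k-p|>s\}\le2e^{-2ks^2}$ for $s>0$.

\subsection{Proof of Theorem \ref{thm-char}}

We follow \cite{Abramov}. For a product form, \eqref{balance} becomes
$$
\sum_i\lambda_i\Big[\frac{g_i(n_i+1)}{\langle\bn+\one_i,\bg\rangle}F(\bn+\one_i)-F(\bn)\Big]
=\sum_i\mu_i\Big[\frac{g_in_i}{\langle\bn,\bg\rangle}F(\bn)-F(\bn-\one_i)\Big].
$$
This is linear in the rates, so it holds on an open set of rates exactly
when all the brackets vanish. In that case $F(\one_i)=1$, and for $i\ne j$
the value $F(\one_i+\one_j)$ equals both $(g_i+g_j)/g_i$ and
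$(g_i+g_j)/g_j$. Hence $g_i=g_j$. Conversely, for equal weights
$F(\bn)=|\bn|!/\prod_in_i!$ makes all the brackets vanish, and the resulting
$P_\bn$ sum to one. \qed

\subsection{Proof of Theorem \ref{thm-ratio} and Corollary \ref{cor-log}}

\subsubsection{Concepts and notation}

Multiply all rates out of the state $\bn$ by $\langle\bn,\bg\rangle$. The
new chain $\bZ(t)$ is a branching process: independently of the others, an
individual of class $i$ dies at rate $g_i\mu_i$ and bears children of class
$j$ at rate $g_i\lambda_j$. It is absorbed at $\zero$, and it does not
explode because its rates are linear. Let $p_t(\bm,\bn)$ be its transition
probabilities, and put
$$
G(\bn)=\sum_j\lambda_j\int_0^\infty p_t(\one_j,\bn)\,dt,\qquad\bn>\zero.
$$
Until they hit $\zero$, the processes $\mathbf{Q}$ and $\bZ$ have the same
jump chain, and the mean holding time of $\mathbf{Q}$ at $\bn$ is
$\langle\bn,\bg\rangle$ times that of $\bZ$. Regeneration of $\mathbf{Q}$ at
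$\zero$ therefore gives
\begin{equation}\label{green}
P_\bn=P_\zero\langle\bn,\bg\rangle G(\bn),\qquad\bn>\zero.
\end{equation}
In particular $\sum_\bn G(\bn)<\infty$. It suffices to prove both limit
relations with $G$ in place of $P$.

The drift of $V(\bn)=\sum_in_i/\mu_i$ under $\bZ$ is
$-(1-\rho)\langle\bn,\bg\rangle\le-\kappa V(\bn)$, where
$\kappa=(1-\rho)\min_ig_i\mu_i$. By Markov's inequality,
\begin{equation}\label{decay}
p_t(\one_j,\bn)\le Ce^{-\kappa t},\qquad\bn>\zero.
\end{equation}

For $\bz\in(0,\infty)^I$ let
$u_j(t,\bz)=\sum_\bn p_t(\one_j,\bn)\bz^\bn\in(0,\infty]$ and
$\bu=(u_1,\ldots,u_I)$. The branching and Markov properties give
\begin{equation}\label{branch}
\sum_\bn p_t(\bm,\bn)\bz^\bn=\bu(t,\bz)^\bm,\qquad
u_j(s+t,\bz)=\sum_\bm p_s(\one_j,\bm)\,\bu(t,\bz)^\bm.
\end{equation}
Finally, let $b_i=g_i(\mu_i+\sum_j\lambda_j)$ be the total rate of a class
$i$ individual, and let $b=\max_ib_i$.

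\subsubsection{Auxiliary lemmas}

The first lemma says that starting $k$ independent families costs only an
exponential factor in $k$.

\begin{lem}\label{lem-cost}
For $t>0$, all the $p_t(\one_j,\bn)$ are positive. There is $\eps\in(0,1)$
such that, for all classes $i,j$, all vectors $\bn,\bn^1,\ldots,\bn^k$ and
all $s\ge t\ge0$,
\begin{align}
p_s(\one_j,\bn)&\ge e^{-b(s-t)}p_t(\one_j,\bn),\label{wait}\\
p_1(\one_j,\bn)&\ge\eps^{|\bn|+1},\label{grow}\\
p_{t+1}(\one_i,\bn^1+\ldots+\bn^k)&\ge\eps^{k+1}\prod_{l=1}^kp_t(\one_j,\bn^l).\label{glue}
\end{align}
\end{lem}

\begin{proof}
For \eqref{wait}, let the ancestor do nothing for a time $s-t$.

Let $a$ be the least of the numbers $1$, $g_i\lambda_j$ and $g_i\mu_i$ over
all $i,j$. Fix a path from $\one_j$ to $\bn$ made of $h=|\bn|$ births
followed by one death of class $j$. The $l$th birth has rate at least $al$,
and the death has rate at least $a$. The total rate along the path never
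exceeds $b(h+1)$. The probability of making exactly these jumps during
$[0,t]$ is thus at least
$$
a^{h+1}h!\,\frac{t^{h+1}}{(h+1)!}\,e^{-b(h+1)t}\ge\big(ate^{-bt}/2\big)^{h+1}.
$$
This proves positivity, and \eqref{grow} with $\eps=ae^{-b}/2$.

For \eqref{glue}, go from $\one_i$ to $k\one_j$ in unit time, and then let
the $l$th individual have the descendants $\bn^l$ at a time $t$ later.
\end{proof}

\begin{lem}\label{lem-D}
Let $\bz\in(0,\infty)^I$.
\begin{itemize}
\item[(i)] $\bu(\cdot,\bz)$ is bounded on some interval $[0,T]$ with $T>0$.
\item[(ii)] $\bz\in\D$ if and only if $\bu(t,\bz)$ is finite for all $t$. In
that case $u_j(t,\bz)\le1/\eps$ and $\bu(t,\bz)\in\D$ for all $t$ and $j$.
\item[(iii)] If $\bz\in\D$, then $G(\bn)\bz^\bn\le C|\bn|$ for all
$\bn>\zero$.
\end{itemize}
\end{lem}

\begin{proof}
Conditioning on the first event gives the backward equation
$$
u_i(t)=e^{-b_it}z_i+\int_0^te^{-b_i(t-s)}g_i
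\Big[\mu_i+u_i(s)\sum_j\lambda_ju_j(s)\Big]ds,
$$
which is the integrated form of \eqref{ode}. As usual, $\bu$ is its smallest
nonnegative solution: the iterates started from zero are the contributions
of the family trees of bounded depth, and they increase to $\bu$. The
solution $\bv$ of \eqref{ode} stays positive, since $v_i'=g_i\mu_i>0$ when
$v_i=0$. Hence $\bu\le\bv$ as long as $\bv$ exists. This proves (i) and the
``only if'' part of (ii).

Suppose that $\bu(t,\bz)$ is finite for all $t$. By \eqref{branch} and
\eqref{grow},
$$
\infty>u_1(t+1,\bz)\ge\sum_{k\ge0}\eps^{k+1}u_j(t,\bz)^k,
$$
so $u_j(t,\bz)<1/\eps$. Being bounded, $\bu$ is a global solution of
\eqref{ode}. Thus $\bz\in\D$, and every point of this trajectory lies in
$\D$ as well.

For (iii), choose $L>0$ with $e^{\kappa L}\ge\max_iz_i$. In the integrals
defining $G(\bn)\bz^\bn$, use $p_t(\one_j,\bn)\bz^\bn\le1/\eps$ for
$t\le L|\bn|$, and use \eqref{decay} for $t>L|\bn|$.
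\end{proof}

The next lemma shows that in each direction one of the bounds in (iii) is
sharp on the exponential scale.

\begin{lem}\label{lem-lower}
For every direction $\bG$ there is $\bz\in\D$ such that
$$
\liminf|\bn|^{-1}\ln G(\bn)\ge-\sum_i\gamma_i\ln z_i
$$
as $\bn\to\infty$ in direction $\bG$.
\end{lem}

\begin{proof}
For $\bx\in[0,\infty)^I$ and $t\ge1$ put
$$
\psi_t(\bx)=\liminf_{N\to\infty,\ \bn/N\to\bx}\frac{\ln p_t(\one_1,\bn)}{N},
\qquad\psi(\bx)=\sup_{t\ge1}\psi_t(\bx).
$$
Here $N$ is real, and the lower limit is taken over all such sequences of
pairs $(N,\bn)$. Each $\psi_t$ is positively homogeneous of degree one. By
\eqref{wait}, $\psi_t$ is nondecreasing in $t$, and by \eqref{grow},
$|\bx|\ln\eps\le\psi_t(\bx)\le0$.

If $\bn/N\to\bx+\by$, let $\bn^1$ be the componentwise minimum of $\bn$ and
$\lfloor N\bx\rfloor$, and let $\bn^2=\bn-\bn^1$. Then $\bn^1/N\to\bx$ and
$\bn^2/N\to\by$, so \eqref{glue} with $k=2$ gives
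$\psi_{t+1}(\bx+\by)\ge\psi_t(\bx)+\psi_t(\by)$. Therefore $\psi$ is finite,
homogeneous and concave. It has a supporting affine function at the interior
point $\bG$, and this function is linear by homogeneity. In other words,
there is $\bz\in(0,\infty)^I$ such that
\begin{equation}\label{support}
\psi(\bx)\le-\sum_ix_i\ln z_i\quad\text{for all $\bx$, with equality at }\bx=\bG.
\end{equation}
By \eqref{wait}, $G(\bn)\ge(\lambda_1/b)\,p_t(\one_1,\bn)$ for every $t$. So
the lower limit in the lemma is at least $\psi(\bG)$, as required. It remains
to show that $\bz\in\D$.

Fix $\bm>\zero$, $t\ge1$ and a class $j$. If $\bn/N\to\bm$, write
$\bn=k\bm+\br$ with $\br\ge\zero$ and the integer $k$ maximal. Then
$k/N\to1$ and $\br/N\to\zero$. By \eqref{glue},
$$
p_{t+1}(\one_1,\bn)\ge\eps^{k+2}\,p_t(\one_j,\bm)^k\,p_t(\one_j,\br),
$$
and the last factor is $e^{o(N)}$ by \eqref{wait} and \eqref{grow}. Hence
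$\psi(\bm)\ge\ln(\eps\,p_t(\one_j,\bm))$. Together with \eqref{support}, this
yields
$$
p_t(\one_j,\bm)\bz^\bm\le1/\eps.
$$
Consequently, for $0<s<1$, the vector $\bu(t,s\bz)$ is finite for $t\ge1$,
and by \eqref{wait} also for $t<1$. Lemma \ref{lem-D}(ii) improves this to
$u_j(t,s\bz)\le1/\eps$. Letting $s\uparrow1$, we get $u_j(t,\bz)\le1/\eps$
for all $t$ and $j$. Thus $\bz\in\D$.
\end{proof}

The last lemma says that $G(\bn)\bz^\bn$ hardly changes in one step, unless
it is exponentially small.

\begin{lem}\label{lem-flat}
Let $\bz\in\D$ and $\nu(\bn)=G(\bn)\bz^\bn$. For every class $i$ and every
$\eta>0$ there are $C,\delta>0$ such that
$$
|\nu(\bn+\one_i)-\nu(\bn)|\le\eta\,[\nu(\bn+\one_i)+\nu(\bn)]+Ce^{-\delta|\bn|},
\qquad\bn>\zero.
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem-D}(i) there are $T>0$ and $B>1$ such that
$u_j(t,2\bz)\le B$ for all $j$ and $t\le T$. Then \eqref{branch} gives
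\begin{equation}\label{short}
p_t(\bm,\bn)\bz^\bn\le2^{-|\bn|}B^{|\bm|},\qquad t\le T.
\end{equation}
Put $\by=\bu(T,\bz)\in\D$ and $f_\bm(\bn)=p_T(\bm,\bn)\bz^\bn/\by^\bm$. By
the branching property, $f_\bm$ is the law of a sum $S$ of $|\bm|$
independent random vectors, of which $m_j$ have the law $f_{\one_j}$.

The Markov property gives
$$
G(\bn)=\sum_j\lambda_j\int_0^Tp_t(\one_j,\bn)\,dt+\sum_{\bm>\zero}G(\bm)p_T(\bm,\bn).
$$
Define $\alpha>0$ by $B^\alpha=3/2$. We bound the integrals and the terms
with $|\bm|\le\alpha|\bn|$ by \eqref{short}, recalling that
$\sum_\bm G(\bm)<\infty$. For $\bd\in\{\zero,\one_i\}$ we obtain
\begin{equation}\label{mixture}
\nu(\bn+\bd)=\sum_{|\bm|>\alpha|\bn|}G(\bm)\by^\bm f_\bm(\bn+\bd)
+O\big((3/4)^{|\bn|}\big).
\end{equation}

Now fix $\bm>\zero$ and choose $j$ with $k=m_j\ge|\bm|/I$. Let
$X_1,\ldots,X_k$ be the summands of $S$ that belong to class $j$, and put
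$$
U_\bd=\frac{\#\{l\le k:X_l=\bd\}}{k\,f_{\one_j}(\bd)}.
$$
By symmetry and independence,
\begin{equation}\label{count}
\mathsf{E}\big[U_\bd;\,S=\bn+\bd\big]=\mathsf{P}\{S-X_1=\bn\},
\end{equation}
and the right-hand side does not depend on $\bd$.

Let $\sigma$ be the least of the numbers $f_{\one_l}(\zero)$ and
$f_{\one_l}(\one_i)$, $l=1,\ldots,I$. It is positive by Lemma
\ref{lem-cost}. We always have $|U_\bd-1|\le1/\sigma$. By Hoeffding's
inequality, $\mathsf{P}\{|U_\bd-1|>\eta\}\le2e^{-\beta|\bm|}$ with
$\beta=2\eta^2\sigma^2/I$. So the left-hand side of \eqref{count} differs
from $f_\bm(\bn+\bd)$ by at most
$\eta f_\bm(\bn+\bd)+2\sigma^{-1}e^{-\beta|\bm|}$. Comparing the two values
of $\bd$, we find
$$
|f_\bm(\bn+\one_i)-f_\bm(\bn)|\le\eta\,[f_\bm(\bn+\one_i)+f_\bm(\bn)]
+4\sigma^{-1}e^{-\beta|\bm|}.
$$
Insert this into \eqref{mixture}. Lemma \ref{lem-D}(iii) gives
$G(\bm)\by^\bm\le C|\bm|$, so the last terms contribute at most
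$C\sum_{|\bm|>\alpha|\bn|}|\bm|e^{-\beta|\bm|}$. This is exponentially small
in $|\bn|$.
\end{proof}

\subsubsection{Final part of the proof}

Let $\bn\to\infty$ in direction $\bG$, and take $\bz$ from Lemma
\ref{lem-lower}. For every $\by\in\D$, that lemma and Lemma
\ref{lem-D}(iii) give
$$
-\sum_i\gamma_i\ln z_i\le\liminf\frac{\ln G(\bn)}{|\bn|}
\le\limsup\frac{\ln G(\bn)}{|\bn|}\le-\sum_i\gamma_i\ln y_i.
$$
Hence $\bz$ is a maximizer. Moreover, every maximizer $\by$ satisfies
$G(\bn)\by^\bn=e^{o(|\bn|)}$.

Apply Lemma \ref{lem-flat} at such a point $\by$ and divide by
$G(\bn)\by^\bn$. For $R=y_iG(\bn+\one_i)/G(\bn)$ this gives
$|R-1|\le\eta(R+1)+o(1)$. Since $\eta>0$ is arbitrary, $R\to1$, that is,
$$
G(\bn+\one_i)/G(\bn)\to1/y_i.
$$
The left-hand side does not depend on $\by$, so the maximizer is unique. By
\eqref{green}, Theorem \ref{thm-ratio} and Corollary \ref{cor-log} follow.
\qed

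\subsection{Proof of Proposition \ref{prop-false}}

Let $x_i=1/z_i(\bG)$. Divide \eqref{balance} by $P_\bn$ and let
$\bn\to\infty$ in direction $\bG$. Theorem \ref{thm-ratio}, applied to $\bn$
and to $\bn-\one_i$, gives $H(\bx)=0$. It suffices to show that
$H(\Delta)<0$.

Under \eqref{hyp} we have $\theta_i^{(1)}\le1\le\theta_i^{(2)}$ for all $i$,
with $\theta_1^{(1)}<1<\theta_I^{(2)}$. Thus
$\Delta_i^{(1)}\le\Delta_i^{(2)}<1$. Since
$\mu_i\phi_i\Delta_i^{(k)}=\lambda_i\theta_i^{(k)}$,
$$
H(\Delta^{(k)})=\sum_i\lambda_i\big(1-\theta_i^{(k)}\big)
\big(1/\Delta_i^{(k)}-1\big),\qquad k=1,2.
$$
Therefore $H(\Delta^{(1)})>0>H(\Delta^{(2)})$ and $c<0$. So $\Delta$ is a
convex combination, with positive coefficients, of two distinct points. The
function $H$ is strictly convex, whence
$$
H(\Delta)<\frac{H(\Delta^{(1)})-cH(\Delta^{(2)})}{1-c}=0.
$$
This proves the proposition. \qed

\begin{rem}
The argument in \cite{Abramov} mixes two comparison distributions, with a
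coefficient $\beta_\bn$ chosen so that the mixture satisfies the balance
equation at the single state $\bn$. It then identifies the ratios of the
mixture with those of $P$. This step fails. The coefficient changes with
$\bn$, so the mixtures do not form a solution of \eqref{balance}, and one
scalar equation does not determine the ratios.
\end{rem}

\section{A numerical counterexample}\label{Num}

The failure of \eqref{claimed} can be checked by hand, without Theorem
\ref{thm-ratio}. We use the parameters of the last row of
\cite[Table 1]{Abramov}:
$$
I=2,\quad\mu_1=\mu_2=1,\quad\lambda_1=0.2,\quad\lambda_2=0.3,\quad\bg=(2,4).
$$
Take $\bG=(2/5,3/5)$, so that $\phi_1=1/4$ and $\phi_2=3/4$. The quantities
of Section \ref{notation} are as follows.
$$
\begin{array}{c|c|c|c}
k&(\theta_1^{(k)},\theta_2^{(k)})&\Delta^{(k)}&H(\Delta^{(k)})\\ \hline
1&(1/2,\ 1)&(2/5,\ 2/5)&3/20\\
2&(1,\ 4/3)&(4/5,\ 8/15)&-7/80
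\end{array}
$$
Thus \eqref{hyp} holds, $c=-12/7$, and $\Delta=(62/95,\,46/95)$. Since
$\Delta_1^2\Delta_2^3>0.6^2\cdot0.48^3>2^{-5}$, we have
\begin{equation}\label{toolarge}
\gamma_1\ln\Delta_1+\gamma_2\ln\Delta_2>-\ln2.
\end{equation}
On the other hand, the service rates are equal, so $|\mathbf{Q}(t)|$ is an
$M/M/1$ queue with load $1/2$. Hence $P_\bn\le2^{-|\bn|-1}$. This
contradicts \cite[Corollary 2.4]{Abramov}, according to which the left-hand
side of \eqref{toolarge} is the limit of $N^{-1}\ln P_{\lfloor
N\bG\rfloor}$.

To contradict the ratio statement itself, move $\gamma_1$ to a nearby
irrational number. By continuity, \eqref{hyp} and \eqref{toolarge} still
hold. Now $|\lfloor N\bG\rfloor|=N-1$ for $N\ge1$, so each step of the
sequence $\lfloor N\bG\rfloor$ adds one unit vector, and $\one_i$ is added
with frequency $\gamma_i$. Multiplying the claimed ratios would give
$N^{-1}\ln P_{\lfloor N\bG\rfloor}\to\sum_i\gamma_i\ln\Delta_i>-\ln2$, which
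is impossible.

\section{Concluding remarks and an open problem}\label{Conclusion}

The existence of the ratio limits asserted in \cite{Abramov} is true, and it
needs neither of the conditions in \eqref{hyp}. Their values, however, are
not given by \eqref{claimed}. The most likely directions computed in
\cite[Section 4]{Abramov} rest on that formula and should be recomputed from
Corollary \ref{cor-log}.

For equal weights, the product form shows that $z_i(\bG)=\gamma_i/\rho_i$.
For general weights we have no closed expression. By Lemma \ref{lem-D} and
its proof, $\D$ consists of the starting points whose trajectories under
\eqref{ode} never leave the explicit box $(0,1/\eps]^I$.

Our argument does not treat directions with a zero component, and it does
not determine the subexponential factor in $P_\bn$. The conjecture in
\cite[Section 5]{Abramov}, with the corrected limits, becomes the following
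question: is
$$
P_{\lfloor N\bG\rfloor}=O\Big(N^{-(I-1)/2}\,\bz(\bG)^{-\lfloor N\bG\rfloor}\Big)
$$
for every direction $\bG$? For equal weights this follows from Stirling's
formula.

\end{document}
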